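# A Characterization of Stable Solvability for Convex plus Weakly Continuous Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real reflexive Banach space of dimension at least two, fix a strictly convex, coercive $C^1$ functional $\Theta$ that is bounded on bounded sets and has the Kadec property. Let $\Phi=\Theta+k$, with $k$ weakly sequentially continuous. We prove that the uniform distance from $\Phi$ to the $C^1$ functionals of the same form having no critical point is exactly half the largest amount by which $\Phi$ violates the weak minimum or maximum principle. For Morse functionals on a Hilbert space with gradient of the form identity plus completely continuous, we determine which critical values persist under uniform perturbations of the same kind. We also characterize the lower semicontinuous functionals with a stable minimum.

*Keywords:* uniform perturbation, critical point, direct method, potential well, Palais–Smale condition

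*2020 Mathematics Subject Classification:* 49J45, 49K40, 58E05

## 1. Introduction

In all that follows, $X$ is a real reflexive Banach space with $\dim X\ge2$, and $\rightharpoonup$ stands for weak convergence. Topological terms refer to the norm unless otherwise stated. We write $\|\cdot\|_\infty$ for the supremum norm and $\operatorname{Crit}\Psi$ for the set of zeros of $\Psi'$. A set of points (or a family of sets) is *boundedly finite* if each bounded set contains (or meets) only finitely many of its members.

We fix a strictly convex, coercive $C^1$ functional $\Theta:X\to[0,\infty)$ that is bounded on bounded sets and has the Kadec property:
$$x_n\rightharpoonup x\ \text{ and }\ \Theta(x_n)\to\Theta(x)\quad\Longrightarrow\quad x_n\to x .$$
The square of a suitable equivalent norm is always such a functional [9]. Put
$$\mathcal K=\{\Theta+k:\ k:X\to\mathbb R\text{ is weakly sequentially continuous}\}.$$
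Let $\mathcal K^1$ be the subclass in which $k$ is $C^1$ and $k'$ maps weakly convergent sequences to norm convergent ones. Two standard examples are the following.

(i) If $X=\mathbb R^n$, then $\mathcal K=C(\mathbb R^n)$ and $\mathcal K^1=C^1(\mathbb R^n)$.

(ii) Let $X=W^{1,p}_0(\Omega)$, with $\Omega$ bounded and $1<p<\infty$, and let $\Theta(u)=\frac1p\int_\Omega|\nabla u|^p$. Then $\mathcal K$ contains $\Theta(u)-\int_\Omega G(x,u)$ for every Carathéodory function $G$ of subcritical growth.

Every $\Psi\in\mathcal K^1$ satisfies the Palais–Smale condition on bounded sets. Indeed, if $x_n\rightharpoonup x$ and $\Psi'(x_n)\to0$, then $\langle\Theta'(x_n),x_n-x\rangle\to0$. Convexity gives $\Theta(x_n)\to\Theta(x)$, and so $x_n\to x$.

Adly, Ernst and Théra [1] proved that a proper convex lower semicontinuous functional keeps a minimizer under all small uniform perturbations in that class exactly when it is semicoercive. They asked what happens in other variational problems and without convexity, where sufficient conditions were available [3, 5]. For nonconvex functionals the question splits in two. For global minimizers the answer is elementary, and we give it in Theorem 4.6. The harder question concerns the equation $\Phi'(x)=0$, which can also be solved by degree theory, Morse theory or minimax methods. Which of the resulting existence statements survive a uniformly small error in the functional?

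Call $\Phi\in\mathcal K$ *stably solvable* if every $\Psi\in\mathcal K^1$ uniformly close enough to $\Phi$ has a critical point. With $U$ ranging over the nonempty bounded open sets, define
$$D(\Phi)=\sup_U\Big(\inf_{\partial U}\Phi-\inf_U\Phi\Big),\qquad d(\Phi)=\max\{D(\Phi),D(-\Phi)\}\in[0,\infty].$$
Thus $D(\Phi)$ measures the depth of the wells of $\Phi$. The term $D(-\Phi)$ vanishes when $\dim X=\infty$. We prove (Theorem 4.1) that for every $\Phi\in\mathcal K$,
$$\inf\{\|\Psi-\Phi\|_\infty:\ \Psi\in\mathcal K^1,\ \operatorname{Crit}\Psi=\emptyset\}=\tfrac12\,d(\Phi). \tag{1}$$

So, within $\mathcal K$, solvability is stable only when the direct method, applied in some bounded open set, already produces a solution. For Morse functionals in $\mathcal K^1$ on a Hilbert space, with $\Theta=\frac12\|\cdot\|^2$, we also identify all the persistent critical values (Theorem 4.4). The subcritical Lane–Emden functional has infinitely many critical points [2], yet it is a uniform limit of functionals in $\mathcal K^1$ that have exactly one (Corollary 4.5).

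Earlier results are of two opposite kinds. Topologically essential critical values persist if the *perturbed* functional satisfies the global Palais–Smale condition [8, 12], but uniform closeness does not transmit this condition. On the other hand, every continuous function on $\ell_2$ is a uniform limit of smooth functions without critical points [4]. That theorem applies even to $\|x\|^2$, so its approximants cannot in general be weakly lower semicontinuous. We know of no earlier version of (1), even on $\mathbb R^n$.

Two ideas in the proof come from elsewhere. Moving critical points to infinity is a classical device on open manifolds [10, 14]. Here it has to be done with uniform control of the values and without leaving $\mathcal K^1$. The factor $\frac12$, and the use of dual spanning trees in dimension two, appear in the simplification of discrete functions on compact surfaces [6].

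Section 2 collects facts about wells and about finite-dimensional reduction. Section 3 proves the removal theorem on which (1) rests. The main results are in Section 4, and Section 5 lists some open questions.

## 2. Background and preliminary results

Let $\Phi:X\to\mathbb R$ be continuous and bounded on bounded sets. For two such functionals we clearly have
$$D(\Psi)\le D(\Phi)+2\|\Psi-\Phi\|_\infty,\qquad d(\Psi)\le d(\Phi)+2\|\Psi-\Phi\|_\infty. \tag{2}$$
Filling the wells of $\Phi$ gives the functional
$$\Phi^\sharp(x)=\inf\{t>\Phi(x):\text{ the component of }\{\Phi<t\}\text{ containing }x\text{ is unbounded}\}.$$
We also put $\Phi_\flat=-(-\Phi)^\sharp$.

A point $x$ is *$\delta$-free* for $\Phi$ if its component in $\{|\Phi-\Phi(x)|<\delta\}$ is unbounded. It is *trapped* if it has a bounded open neighbourhood $U$ with $\inf_{\partial U}\Phi>\Phi(x)$ or $\sup_{\partial U}\Phi<\Phi(x)$.

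**Lemma 2.1.** *Let $\Phi$ be continuous and bounded on bounded sets.*

(i) *If every $x$ lies in an unbounded connected set on which $\Phi\le\Phi(x)+\delta$, then $D(\Phi)\le\delta$.*

(ii) *If $D(\Phi)<\infty$, then $\Phi\le\Phi^\sharp\le\Phi+D(\Phi)$ and $D(\Phi^\sharp)=0$. For $x,y$ in a connected set $\Gamma$,*
$$\Phi^\sharp(x)\le\max\{\Phi^\sharp(y),\ \sup\nolimits_\Gamma\Phi\}. \tag{3}$$
*In particular $\operatorname{osc}_\Gamma\Phi^\sharp\le\operatorname{osc}_\Gamma\Phi$, and $\Phi^\sharp$ is continuous.*

(iii) *If $d(\Phi)<\infty$, then $\Phi^\sharp-\Phi_\flat\le d(\Phi)$.*

(iv) *If $x$ is not $\delta$-free, it has a bounded open neighbourhood on whose boundary $\Phi$ is constant, equal to $\Phi(x)+\delta$ or to $\Phi(x)-\delta$. In particular, all points are $\delta$-free when $\delta>d(\Phi)$.*

**Proof of Lemma 2.1.** (i) If $x$ lies in a bounded open set $U$, the given connected set meets $\partial U$.

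(ii) If the component $U$ of $\{\Phi<t\}$ containing $x$ is bounded, then $\Phi=t$ on $\partial U$, so $t-\Phi(x)\le D(\Phi)$. This gives the bounds. If $t$ exceeds the right side of (3), then $x$ and $y$ lie in the same unbounded component of $\{\Phi<t\}$, which gives (3). Finally, $\Phi^\sharp\le t$ on every unbounded component of $\{\Phi<t\}$, so (i) yields $D(\Phi^\sharp)=0$.

(iii) By (ii) we may assume $\Phi_\flat(x)<\Phi(x)<\Phi^\sharp(x)$. Take $\Phi_\flat(x)<s<\Phi(x)<t<\Phi^\sharp(x)$. The components $U$ of $\{\Phi<t\}$ and $V$ of $\{\Phi>s\}$ containing $x$ are bounded. They are distinct, since $\Phi=t$ on $\partial U$ and $\Phi=s$ on $\partial V$. By connectedness, $U$ meets $\partial V$ or $V$ meets $\partial U$. In either case $t-s\le d(\Phi)$.

(iv) Let $W$ be the bounded component of $\{|\Phi-\Phi(x)|<\delta\}$ containing $x$. As $\dim X\ge2$, one component $V$ of $X\setminus\overline W$ contains the complement of a ball. The closed sets $\overline V$ and $X\setminus V$ are connected and cover $X$.

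A contractible metric space is unicoherent: two closed connected sets that cover it have connected intersection [11, §57]. Hence $\partial V$ is connected. It lies in $\partial W$, where $|\Phi-\Phi(x)|=\delta$. So $X\setminus\overline V$ is the required neighbourhood. □

**Lemma 2.2.** (i) *If $\dim X=\infty$ and $\Phi$, as above, is weakly sequentially lower semicontinuous, then $D(-\Phi)=0$.*

(ii) *If $\Psi\in\mathcal K$ and $d(\Psi)>0$, then $\Psi$ has a local extremum.*

**Proof of Lemma 2.2.** (i) Let $x$ lie in a bounded open set $U$, and take unit vectors $e_n\rightharpoonup0$. There are points $x+t_ne_n\in\partial U$, and they converge weakly to $x$. Hence $\sup_{\partial U}\Phi\ge\Phi(x)$.

(ii) We may assume $D(\Psi)>0$: use (i) in infinite dimension, and change the sign if necessary in finite dimension. Let $m=\inf_U\Psi<\inf_{\partial U}\Psi$, and take $x_n\in U$ with $\Psi(x_n)\to m$ and $x_n\rightharpoonup x$. Then $\Psi(x)\le m$.

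The oscillation of $\Psi-\Theta$ on the segment $[x_n,x]$ tends to zero, and $\Theta$ is convex. So $\Psi\le m+o(1)$ on this segment, which therefore misses $\partial U$ for large $n$. Thus $x\in U$, and $x$ is a local minimizer. □

We now recall the usual reduction by partial minimization. Put $B_R=\{\Theta<R\}$. The letter $F$ always denotes a finite-dimensional subspace of $X^*$, and "for large $F$" means "for all $F$ containing some $F_0$". Let $\pi_F:X\to E_F=X/F^\perp$ be the quotient map. Let $s_F(y)$ be the unique minimizer of $\Theta$ on $\pi_F^{-1}(y)$, and set
$$\bar\theta_F=\Theta\circ s_F,\qquad\theta_F=\bar\theta_F\circ\pi_F,\qquad M_F=s_F(E_F)=\{x:\Theta'(x)\in F\}.$$
Both $M_F$ and $\theta_F$ increase with $F$, and $0\le\theta_F\le\Theta$.

**Lemma 2.3.** *The function $\bar\theta_F$ is convex, coercive and $C^1$, and $s_F$ is a homeomorphism onto $M_F$. We have $\theta_F'(x)\in F$ for all $x$. At the points of $M_F$, $\theta_F=\Theta$ and $\theta_F'=\Theta'$.*

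**Proof of Lemma 2.3.** Convexity and coercivity are inherited from $\Theta$, so $\bar\theta_F$ is continuous. If $y_n\to y$, then $s_F(y_n)$ is bounded, and each of its weak subsequential limits minimizes $\Theta$ on $\pi_F^{-1}(y)$. The Kadec property gives $s_F(y_n)\to s_F(y)$.

The convex function $\theta_F$ touches $\Theta$ from below on $M_F$, so it is differentiable there, with the same derivative. Hence $\bar\theta_F$ is differentiable everywhere. Being convex, it is $C^1$. □

We regard $M_F$ as a smooth manifold with the single chart $\pi_F$. Its closed bounded subsets are compact.

Let $\mathcal F$ be the set of functions $\kappa:X\to\mathbb R$ that coincide on each $B_R$ with some $\bar\kappa\circ\pi_F$, where $F$ and $\bar\kappa\in C^1(E_F)$ depend on $R$. Then $\Theta+\mathcal F\subset\mathcal K^1$.

**Lemma 2.4.** *Every weakly sequentially continuous $k:X\to\mathbb R$ is a uniform limit of $C^\infty$ members of $\mathcal F$.*

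**Proof of Lemma 2.4.** By the Eberlein–Šmulian theorem, $k$ is weakly continuous on the weakly compact sets $\overline{B_j}$. Let $\eta_j=2^{-j}\eta$. The Stone–Weierstrass theorem gives polynomials $k_j$ in finitely many elements of $X^*$ with $|k-k_j|\le\eta_j$ on $B_j$. Choose smooth $\sigma_j:\mathbb R\to\mathbb R$ vanishing on $[-2\eta_j,2\eta_j]$, with $|\sigma_j(s)-s|\le3\eta_j$, and put
$$\kappa=k_1+\sum_{j\ge1}\sigma_j(k_{j+1}-k_j).$$
The $j$-th term vanishes on $B_j$, so $\kappa\in\mathcal F$. Since $k=k_1+\sum(k_{j+1}-k_j)$ pointwise, $\|\kappa-k\|_\infty\le3\eta$. □

## 3. Removal of free critical points

In infinite dimension a nonzero weakly sequentially continuous function cannot have bounded support. We therefore work first in a larger class, where cut-offs depending on $\Theta$ are allowed, and return to $\mathcal K^1$ at the end.

A *corrector* is a function $\beta:[0,\infty)\times X\to\mathbb R$ with the following property. For every $R$ there are $F$ and $\bar\beta\in C^1(\mathbb R\times E_F)$ such that $\beta(t,x)=\bar\beta(t,\pi_Fx)$ for all $t<R$ and all $x$. It is *admissible* if $\inf\partial_t\beta>-1$. We fix $\kappa\in\mathcal F$ throughout this section and put
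$$\Psi_\beta(x)=\Theta(x)+\kappa(x)+\beta(\Theta(x),x).$$

**Theorem 3.1.** *Let $\beta$ be admissible, let $\operatorname{Crit}\Psi_\beta$ be boundedly finite, and let $\delta>0$. There is $\Psi\in\Theta+\mathcal F$ with*
$$\|\Psi-\Theta-\kappa\|_\infty\le\|\beta\|_\infty+480\,\delta$$
*whose critical points are exactly those critical points of $\Psi_\beta$ that are not $\delta$-free for $\Psi_\beta$.*

We begin with two observations. Say that $F$ *controls $\Psi_\beta$ up to $R$* if $\kappa$ on $B_R$, and $\beta$ for $t<R$, factor through $\pi_F$ as in their definitions. This holds for large $F$. Then $\Psi_\beta=\psi(\Theta,\pi_F)$ on $B_R$, with $\psi$ of class $C^1$. If $\beta$ is admissible, $\psi$ is increasing in its first variable on $[0,R)$, so $\Psi_\beta$ is weakly sequentially lower semicontinuous. Moreover $\Psi_\beta'(x)\in(1+\partial_t\beta)\Theta'(x)+F$ on $B_R$. Together with Lemma 2.3, this gives
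$$B_R\cap\operatorname{Crit}\Psi_\beta=\operatorname{Crit}g,\qquad\text{where }g=\Psi_\beta|_{M_F\cap B_R}. \tag{4}$$

Next, changes of $g$ extend to $X$. Let $b\in C^1(M_F)$ have compact support in $\{r\le\Theta\le r'\}$, and let $L>0$ satisfy $r'+L<R$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[r,r']$, is supported in $(r-L,r'+L)$, and has $|\chi'|\le2/L$. To *graft $b$ with margin $L$* is to add $\chi(t)\,b(s_F\pi_Fx)$ to $\beta$.

A graft changes $\beta$ by at most $\|b\|_\infty$ and $\partial_t\beta$ by at most $2\|b\|_\infty/L$. It changes $\Psi_\beta$ only where $r-L<\Theta<r'+L$, and on $M_F$ it adds exactly $b$. If the new corrector is admissible, then by (4) the new critical points in $B_R$ are those of $g+b$. The critical points outside $B_R$ are unchanged. A sequence of grafts with $r-L\to\infty$ again yields a corrector.

The first lemma shows that the finiteness hypothesis of Theorem 3.1 can be arranged.

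**Lemma 3.2.** *Let $\beta$ be admissible, let $\eta>0$, and let $O\subset X$ be open with $\partial O\cap\operatorname{Crit}\Psi_\beta=\emptyset$. There is an admissible $\beta_1$ with $\|\beta_1-\beta\|_\infty\le\eta$ such that $O\cap\operatorname{Crit}\Psi_{\beta_1}$ is boundedly finite and the critical points outside $O$ are unchanged.*

**Proof of Lemma 3.2.** Suppose that the current functional has the original critical points outside $O$, and finitely many in $O\cap\{\Theta\le l\}$. This holds at the start for $l=-1$.

Choose $r\in(l-1,l)$ so that $O\cap\{\Theta=r\}$ contains no critical point. Let $F$ control the functional up to $l+4$, and let $g$ be as in (4). The critical points in $\overline O\cap\{r\le\Theta\le l+1\}$ form a compact subset of $V=M_F\cap O\cap\{r<\Theta<l+2\}$. Take $\varphi\in C_c^\infty(V)$ equal to $1$ on an open neighbourhood $V'$ of this subset.

Let $\tilde g$ be a smooth Morse function on $M_F$ that is $C^1$-close to $g$ on $\operatorname{supp}\varphi$, and put $b=\varphi(\tilde g-g)$. Then $g+b$ has finitely many critical points in $V'$. If the approximation is close enough, it has none in the compact set $(\operatorname{supp}\varphi\setminus V')\cap\{\Theta\le l+1\}$, because $g$ has none there.

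Grafting $b$ with margin $1$ gives the hypothesis for $l+1$. We choose the successive norms $\|b\|_\infty$ with a sum less than $\eta$ and small enough to preserve admissibility. □

An *escape path* from $z$ is a continuous $\gamma:[0,\infty)\to X$ with $\gamma(0)=z$ and $\|\gamma(s)\|\to\infty$, such that each $\gamma([0,s])$ lies in some $M_F$.

**Lemma 3.3.** *Let $\beta$ be admissible, and let $Z$ be a boundedly finite set of $\delta$-free critical points of $\Psi_\beta$. For $i\in\mathbb Z$ put*
$$Z_i=\{z\in Z:4i\delta\le\Psi_\beta(z)<4(i+1)\delta\},\qquad J_i=\big((4i-2)\delta,(4i+6)\delta\big).$$
*There is a boundedly finite family of escape paths $\gamma_z$ from the points $z\in Z$ such that $\Psi_\beta\circ\gamma_z$ takes values in $J_i$ whenever $z\in Z_i$.*

**Proof of Lemma 3.3.** We first cover $X$ by a boundedly finite family of bounded open sets, called cells, with these properties:

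- the oscillation of $\Psi_\beta$ on each cell is less than $\delta$;
- for each cell $C$, the set $C\cap M_F$ is path connected for large $F$;
- if two cells intersect, their intersection meets $M_F$ for large $F$.

If $\dim X<\infty$, small balls will do, since $M_{X^*}=X$. Otherwise choose increasing $F_l$, $l\ge0$, controlling $\Psi_\beta$ up to $l+2$. Cover the bounded image of $\{l\le\Theta\le l+1\}$ under $(\Theta,\pi_{F_l})$ by finitely many small sets $I\times Q$. Here $I\subset(l-1,l+2)$ is an open interval and $Q$ is open and convex. The cells are the nonempty preimages of these sets. The first property holds if the sets are small enough.

Let $F\supset F_l$ with $\dim F\ge\dim F_l+2$, and let $p:E_F\to E_{F_l}$ be the natural map. In the chart of $M_F$, a cell becomes the open set $\{y:\bar\theta_F(y)\in I,\ p(y)\in Q\}$. On a fibre $p^{-1}(q)$, the function $\bar\theta_F$ is convex and coercive, with minimum $\bar\theta_{F_l}(q)$.

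The slice of the cell in this fibre is an open convex set of dimension at least two with a compact convex subset, possibly empty, removed. It is therefore connected. It is nonempty exactly for $q$ in the convex set $Q\cap\{\bar\theta_{F_l}<\sup I\}$. Since $p$ is open, the second property follows. The intermediate value theorem on the fibres shows that $(\Theta,\pi_{F_l})$ has the same range on $M_F$ as on $X$. Applied with the larger of the two indices, this gives the third property.

Now fix $i$. Consider the cells that meet $\{(4i-1)\delta<\Psi_\beta<(4i+5)\delta\}$. On them $\Psi_\beta$ takes values in $J_i$. Joining two of them when they intersect gives a countable, locally finite graph. Let $\mathcal G$ be the union of its infinite components. Every cell containing a point of $Z_i$ belongs to $\mathcal G$, because that point is $\delta$-free.

Exhaust $\mathcal G$ by finite sets $\emptyset=S_0\subset S_1\subset\cdots$. For a vertex $C$, let $m(C)$ be the largest $m$ such that $C$ lies in an infinite component of $\mathcal G\setminus S_m$. By König's lemma that component contains an infinite simple path starting at $C$, and we choose one. Each finite component of $\mathcal G\setminus S_m$ is adjacent to $S_m$, so only finitely many $C$ have $m(C)<m$. Thus each cell lies on only finitely many of the chosen paths.

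For $z\in Z_i$, follow the chosen path $C_0,C_1,\dots$ from a cell $C_0\ni z$. By (4), $z$ lies in some $M_F$. The last two properties of the cells give an escape path from $z$ running successively through the $C_j$. Each cell contains finitely many points of $Z$ and is used for finitely many $i$. Hence the family of all these paths is boundedly finite. □

**Lemma 3.4.** *Let $\beta$ be admissible, with $\operatorname{Crit}\Psi_\beta$ boundedly finite. Let $(\gamma_z)_{z\in Z}$ be a boundedly finite family of escape paths from the points of a set $Z\subset\operatorname{Crit}\Psi_\beta$. Suppose that the paths are divided into groups whose unions $G_i$ are pairwise disjoint, and that each $\Psi_\beta(G_i)$ lies in an open interval $J_i$ of length $\ell$. Then there is an admissible $\beta_1$ with*
$$\|\beta_1-\beta\|_\infty\le5\ell,\qquad\operatorname{Crit}\Psi_{\beta_1}=\operatorname{Crit}\Psi_\beta\setminus Z .$$

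**Proof of Lemma 3.4.** Take $L$ with $10\ell/L<1+\inf\partial_t\beta$. Choose $R_{-1}<R_0<R_1<\cdots$, with $R_1<0$ and gaps at least $L$, so that a path which has reached $\{\Theta\ge R_{l+1}\}$ stays afterwards in $\{\Theta>R_l\}$. This is possible because only finitely many paths meet $\{\Theta\le R_l\}$, and each of them eventually leaves that set for good.

We construct functionals $\Psi_l$, $l\ge1$, by successive grafts, so that:

- $\Psi_l(G_i)\subset J_i$ for all $i$;
- $\operatorname{Crit}\Psi_l$ is boundedly finite, and consists of $\operatorname{Crit}\Psi_\beta\setminus Z$ together with further distinct points $z^l$ $(z\in Z)$, where $z^l$ lies on $\gamma_z$ and $\Theta(z^l)\ge R_l$.

Start with $\Psi_1=\Psi_\beta$ and $z^1=z$. Given $\Psi_l$, put $A=\{R_{l-1}<\Theta<R_{l+2}\}$. Only finitely many $z^l$ satisfy $\Theta(z^l)<R_{l+1}$. For each of them choose a later point $z^{l+1}$ of $\gamma_z$, with $\Theta(z^{l+1})>R_{l+1}$, such that the part of $\gamma_z$ between the two lies in $A$. There are infinitely many choices, so we may take these points distinct and not critical. For the other $z$ put $z^{l+1}=z^l$.

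Choose $F$, with $\dim F\ge2$, that controls $\Psi_l$ up to $R_{l+4}$ and is so large that $M_F$ contains all points of the paths in $\{\Theta\le R_{l+3}\}$. The sets $G_i\cap\{\Theta\le R_{l+2}\}$ are compact and disjoint, and only finitely many are nonempty. So there are pairwise disjoint open subsets $W_i$ of $M_F$ with
$$G_i\cap A\subset W_i\subset A\cap\Psi_l^{-1}(J_i).$$

In a connected manifold, any point can be sent to any other by a compactly supported diffeomorphism [13, §4]. In dimension at least two, deleting finitely many points preserves connectedness. Treating one pair of points at a time, we obtain a smooth diffeomorphism $h$ of $M_F$, compactly supported in $\bigcup W_i$ and preserving each $W_i$. It sends every $z^{l+1}$ to $z^l$ and fixes the points of $M_F\cap(\operatorname{Crit}\Psi_\beta\setminus Z)$.

Let $g$ be the restriction of $\Psi_l$ as in (4), and put $b=g\circ h-g$, extended by zero. Since $h$ preserves each $W_i$, we have $|b|\le\ell$. Graft $b$ with $[r,r']=[R_{l-1},R_{l+2}]$ and margin $L$, and call the result $\Psi_{l+1}$.

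This graft is supported in $R_{l-2}<t<R_{l+3}$, so at most five of our grafts affect any given $t$. In total they change $\beta$ by at most $5\ell$ and $\partial_t\beta$ by at most $10\ell/L$. In particular all the correctors, and their limit, are admissible.

Since $g+b=g\circ h$, the critical set of $\Psi_{l+1}$ has the required form. Let $x\in G_i$. If $x\notin M_F$, then $\Theta(x)>R_{l+3}$ and the value at $x$ is unchanged. If $x\in M_F$, the new value is $\Psi_l(h(x))$, and either $h(x)=x$ or $h(x)\in W_i$. Hence $\Psi_{l+1}(G_i)\subset J_i$, which completes the induction.

On each bounded set the sequence $\Psi_l$ is eventually constant, and the points $z^l$ eventually lie outside that set. The limit corrector is the required $\beta_1$. □

It remains to eliminate the dependence of the corrector on $\Theta$.

**Lemma 3.5.** *If $\beta$ is admissible, there is a nonnegative $\rho\in\mathcal F$ such that*
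$$\Psi(x)=\Theta(x)+\kappa(x)+\beta(\rho(x),x)$$
*belongs to $\Theta+\mathcal F$ and has the same critical points as $\Psi_\beta$.*

**Proof of Lemma 3.5.** Choose $\eta>0$ such that $1+a\,\partial_t\beta>0$ for all $a\in[0,1+\eta]$. Since $\int^\infty dt/t=\infty$, there are $0<R_1<R_2<\cdots\to\infty$ and smooth nondecreasing functions $\chi_l$, $l\ge2$, with
$$\chi_l=0\text{ on }[0,R_{l-1}],\qquad\chi_l=1\text{ on }[R_l,\infty),\qquad t\chi_l'(t)\le2^{-l}\eta.$$
Take increasing $F_l$ controlling $\Psi_\beta$ up to $R_l$, and write $\theta_l=\theta_{F_l}$. Define
$$\rho_1=\theta_2,\qquad\rho_l=\rho_{l-1}+\chi_l(\theta_{l+1})\,(\theta_{l+1}-\rho_{l-1}).$$
Then $0\le\rho_{l-1}\le\rho_l\le\theta_{l+1}\le\Theta$, and $\rho_l=\rho_{l-1}$ on $B_{R_{l-1}}$. So $\rho=\lim\rho_l$ lies in $\mathcal F$, and $\Psi\in\Theta+\mathcal F$. We have
$$\rho_l'=(1-\chi_l)\rho_{l-1}'+\big(\chi_l+\chi_l'\cdot(\theta_{l+1}-\rho_{l-1})\big)\theta_{l+1}',$$
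where $\chi_l$ and $\chi_l'$ are evaluated at $\theta_{l+1}$. By induction, at each point $\rho'$ is a finite sum
$$\rho'(x)=\sum_ja_j\theta_j'(x),\qquad a_j\ge0,\quad\sum_ja_j\le1+\eta. \tag{5}$$

Let $m(x)$ be the least $m$ with $\Theta(x)<R_m$, and put $S=\{x:x\in M_{F_{m(x)}}\}$. Let $x\in S$ and $m=m(x)$. If $m\le2$, then $\rho_1(x)=\Theta(x)$. If $m\ge3$, then $\theta_m(x)=\Theta(x)\ge R_{m-1}$, so $\rho_{m-1}(x)=\Theta(x)$. Thus $\rho$ touches $\Theta$ from below at every point of $S$, and $\Psi'=\Psi_\beta'$ on $S$.

By (4), $\operatorname{Crit}\Psi_\beta\subset S$. It remains to show that $\operatorname{Crit}\Psi\subset S$. Let $\Psi'(x)=0$, $m=m(x)$ and $c=\partial_t\beta(\rho(x),x)$. Since $\rho(x)<R_m$, relation (5) gives
$$\Theta'(x)+c\sum_ja_j\theta_j'(x)\in F_m.$$
Hence there is a least $n\ge m$ with $\Theta'(x)\in F_n$. Suppose $n>m$. By Lemma 2.3, $\theta_j'(x)=\Theta'(x)$ for $j\ge n$, while $\theta_j'(x)\in F_{n-1}$ for $j<n$. So $\big(1+c\sum_{j\ge n}a_j\big)\Theta'(x)\in F_{n-1}$. The coefficient is positive, which contradicts the choice of $n$. Therefore $x\in S$. □

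**Proof of Theorem 3.1.** Apply Lemma 3.3 to the set $Z$ of all $\delta$-free critical points. Let $G_i$ be the union of the paths issuing from $Z_i$. Intervals $J_i$ with indices of the same parity are disjoint, and hence so are the corresponding sets $G_i$.

Lemma 3.4 with $\ell=8\delta$ removes the $Z_i$ with $i$ even, and changes the corrector by at most $40\delta$. For odd $i$, the new functional maps $G_i$ into an open interval of length $88\delta$. A second application removes the remaining $Z_i$, with a further change of at most $440\delta$. Lemma 3.5 completes the proof. □

## 4. The main results

**Theorem 4.1.** *Let $\Phi\in\mathcal K$. Every $\Psi\in\mathcal K$ with $\|\Psi-\Phi\|_\infty<\frac12d(\Phi)$ has a local extremum. For every $\varepsilon>\frac12d(\Phi)$ there is $\Psi\in\mathcal K^1$ with*
$$\|\Psi-\Phi\|_\infty<\varepsilon\qquad\text{and}\qquad\operatorname{Crit}\Psi=\emptyset.$$
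*If $X$ is a Hilbert space and $\Theta=\frac12\|\cdot\|^2$, this $\Psi$ can be taken of class $C^\infty$.*

By Lemma 2.1 (i) and the proof of (ii), $D(\Phi)>0$ exactly when some set $\{\Phi<t\}$ has a nonempty bounded component. In view of Lemma 2.2 (i), Theorem 4.1 gives the following characterization.

**Theorem 4.2 (Main Result).** *A functional $\Phi\in\mathcal K$ is stably solvable if and only if some set $\{\Phi<t\}$ has a nonempty bounded component, or $\dim X<\infty$ and some set $\{\Phi>t\}$ has one.*

*In particular, a continuous function on $\mathbb R^n$, $n\ge2$, is a uniform limit of $C^\infty$ functions without critical points if and only if it satisfies the weak minimum and maximum principles on all bounded open sets.*

**Proof of Theorem 4.1.** The first assertion follows from (2) and Lemma 2.2 (ii). For the second, write $\Phi=\Theta+k$ and $d=d(\Phi)<\infty$. We claim that for every $\mu>0$ there are $\kappa\in\mathcal F$ and an admissible $\beta$ with
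$$\|k-\kappa\|_\infty+\|\beta\|_\infty\le\tfrac d2+\mu,\qquad d(\Psi_\beta)\le\mu. \tag{6}$$

Grant this for the moment. Lemma 3.2 with $O=X$ gives $\beta_1$, within $\mu$ of $\beta$, such that $\operatorname{Crit}\Psi_{\beta_1}$ is boundedly finite. By (2), $d(\Psi_{\beta_1})\le3\mu$, so all points are $4\mu$-free by Lemma 2.1 (iv). Theorem 3.1 now gives $\Psi\in\mathcal K^1$ without critical points, with $\|\Psi-\Phi\|_\infty\le\frac d2+1922\mu$.

In the Hilbert case the functions $\theta_F$ are quadratic. The $\kappa$ and $\beta$ constructed below are then $C^\infty$, and every step of Section 3 preserves this smoothness.

It remains to prove (6). Let $\eta\in(0,1)$.

**Case (a): $\dim X=\infty$.** Take $\kappa$ from Lemma 2.4 with $\|k-\kappa\|_\infty\le\eta$. Put
$$\Phi_0=\Theta+\kappa,\qquad d_0=d(\Phi_0)\le d+2\eta,\qquad w=\Phi_0^\sharp-\Phi_0 .$$
The function $w$ is continuous, with values in $[0,d_0]$.

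Suppose that $\kappa$ factors through $\pi_F$ on $B_R$. Let $x\in B_R$ and $x_F=s_F\pi_Fx$. On the segment $[x,x_F]$ the function $\kappa$ is constant, so $\Phi_0\le\Phi_0(x)$ there. Using (3) in both directions, we get $\Phi_0^\sharp(x)=\max\{\Phi_0^\sharp(x_F),\Phi_0(x)\}$. This means that $w=\omega(\Theta,\pi_F)$ on $B_R$, where
$$\omega(t,y)=\min\Big\{d_0,\ \big(w(s_Fy)+\bar\theta_F(y)-t\big)^+\Big\}.$$
The function $\omega$ is continuous, takes values in $[0,d_0]$, and is $1$-Lipschitz in $t$.

Choose a smooth, locally finite partition of unity $(\chi_l)$ on $[0,\infty)$, with compact supports, that varies so slowly that $d_0\sum_l|\chi_l'|\le\eta/2$. Mollifying $\omega$ gives subspaces $F_l$ and smooth functions $\omega_l$ with $0\le\omega_l\le d_0$ and $|\partial_t\omega_l|\le1$, such that $|\omega_l(\Theta,\pi_{F_l})-w|\le\eta$ wherever $\chi_l(\Theta)\ne0$. Put
$$\beta(t,x)=(1-\eta)\sum_l\chi_l(t)\,\omega_l(t,\pi_{F_l}x)-\tfrac{d_0}2 .$$
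Then $\partial_t\beta\ge-1+\eta/2$, $\|\beta\|_\infty\le d_0/2$, and
$$\big\|\Psi_\beta-\Phi_0^\sharp+\tfrac{d_0}2\big\|_\infty\le\eta(1+d_0).$$
By (2) and Lemma 2.1 (ii), $D(\Psi_\beta)\le2\eta(1+d_0)$. By Lemma 2.2 (i), $D(-\Psi_\beta)=0$. For small $\eta$ we obtain (6).

**Case (b): $\dim X=n<\infty$.** Now wells and peaks must be removed together. Put $f_-=\Phi^\sharp-\frac d2$ and $f_+=\Phi_\flat+\frac d2$. By Lemma 2.1,
$$\Phi-\tfrac d2\le f_-\le f_+\le\Phi+\tfrac d2 .$$
We shall use $f_+$ on a fine network of edges and $f_-$ on a disjoint dual network.

Take a locally finite triangulation of $X$ such that $\Phi$, and hence $f_\pm$, oscillates by less than $\eta$ on each closed simplex. Give the simplices $\sigma$ pairwise distinct weights $p(\sigma)$, with $|p(\sigma)-\Phi|<\eta$ on $\sigma$. An edge *leaves* a set of vertices if exactly one of its ends is in the set. A *boundary face* of a set of $n$-simplices is an $(n-1)$-simplex contained in exactly one of them.

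If $n\ge3$, call every edge *high*. If $n=2$, call an edge high if it is the heaviest edge leaving some finite set of vertices. In both cases:

($\ast$) the heaviest edge leaving a nonempty finite set of vertices is high, and the lightest boundary face of a nonempty finite set of $n$-simplices is not a high edge.

Only the second statement for $n=2$ needs proof. The boundary faces form a cycle modulo $2$, so an even number of them leave any finite set of vertices. If the lightest one were the heaviest edge leaving such a set, a second one would be both heavier and lighter than it.

Let $\lambda$ be the function that is affine on the simplices of the barycentric subdivision, equals $1$ at the original vertices and at the midpoints of high edges, and equals $0$ at all other barycentres. Put
$$f=(1-\lambda)f_-+\lambda f_+ .$$
Then $\|f-\Phi\|_\infty\le d/2$. We show that $d(f)\le5\eta$.

A given point $x$ lies in an $n$-simplex of the subdivision. Among the vertices of that simplex are an original vertex $v$ and the barycentre $c$ of an original $n$-simplex $\sigma$. The function $\lambda$ is nondecreasing from $x$ to $v$ and nonincreasing from $x$ to $c$. Since $f_-\le f_+$,
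$$f\ge f(x)-\eta\ \text{ on }[x,v],\qquad f\le f(x)+\eta\ \text{ on }[x,c]. \tag{7}$$

Put $t=\Phi_\flat(v)-\eta$. The component $V$ of $\{\Phi>t\}$ containing $v$ is unbounded. Let $S$ be the set of vertices that can be reached from $v$ along high edges of weight greater than $t-2\eta$.

Suppose that $S$ is finite. The sum of the barycentric coordinates belonging to $S$ then takes the value $\frac12$ somewhere on $V$. So some simplex meeting $V$ has an edge leaving $S$, and this edge has weight greater than $t-2\eta$. By ($\ast$), this contradicts the definition of $S$.

The edges used to reach $S$ therefore form an unbounded connected set, on which $\lambda=1$ and $\Phi>t-3\eta$. On this set $\Phi_\flat\ge t-3\eta$, that is, $f\ge f(v)-4\eta$. By (7) and Lemma 2.1 (i), $D(-f)\le5\eta$.

Now put $t=\Phi^\sharp(c)+\eta$. Let $S$ be the set of $n$-simplices that can be reached from $\sigma$ by crossing $(n-1)$-faces that have weight less than $t+\eta$ and are not high edges. If $S$ were finite, the unbounded component of $\{\Phi<t\}$ containing $c$ would meet a boundary face of $S$. That face would have weight less than $t+\eta$, and ($\ast$) would again give a contradiction.

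Join the barycentres of the simplices in $S$ to those of the faces crossed. This gives an unbounded connected set on which $\lambda=0$ and $\Phi<t+3\eta$. On it $f\le f(c)+4\eta$, and so $D(f)\le5\eta$.

Finally, take $f_1\in C^\infty(X)$ with $\|f_1-f\|_\infty\le\eta$, and put $\kappa=f_1-\Theta$ and $\beta=0$. Then (6) holds with $\mu=7\eta$. □

When $\Phi$ is stably solvable, the critical points that are not trapped can still be removed.

**Theorem 4.3.** *For every $\Phi\in\mathcal K$ and $\varepsilon>0$ there is $\Psi\in\mathcal K^1$ with $\|\Psi-\Phi\|_\infty<\varepsilon$, all of whose critical points are trapped for $\Phi$.*

**Proof of Theorem 4.3.** Lemmas 2.4 and 3.2 give $\kappa$ and an admissible $\beta$ such that $\|k-\kappa\|_\infty+\|\beta\|_\infty\le\eta$ and $\operatorname{Crit}\Psi_\beta$ is boundedly finite. By Lemma 2.1 (iv), a point that is not $3\eta$-free for $\Psi_\beta$ is trapped for $\Phi$. Apply Theorem 3.1 with $\delta=3\eta$ and $\eta$ small. □

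Call $c\in\mathbb R$ a *persistent value* of $\Phi$ if, for each neighbourhood of $c$, every $\Psi\in\mathcal K^1$ uniformly close enough to $\Phi$ has a critical value in that neighbourhood.

**Theorem 4.4.** *Let $X$ be a Hilbert space, $\Theta=\frac12\|\cdot\|^2$ and $\Phi\in\mathcal K^1$. Let $\Sigma$ be the closure of the set of values of $\Phi$ at its trapped critical points. Then every persistent value lies in $\Sigma$. If moreover $\Phi$ is $C^2$ and its critical points are nondegenerate, the set of persistent values is exactly $\Sigma$.*

**Proof of Theorem 4.4.** Write $\Phi=\Theta+k$, let $0<\eta<\frac14$, and take $\kappa\in\mathcal F$ with $\|k-\kappa\|_\infty\le\eta$. Around each $z\in\operatorname{Crit}\Phi$ choose an open ball $O_z$ on which $|\Phi-\Phi(z)|<\eta$, and let $O$ be the union of these balls. By the Palais–Smale condition on bounded sets, $\|\Phi'\|$ is bounded away from zero on each $B_R\setminus O$.

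Identify $X^*$ with $X$, and let $P_F$ be the orthogonal projection onto $F$. On $\overline{B_R}$, the maps $k$ and $k'$ are uniformly continuous from the weak topology to the norm topology, and $k'$ has compact range. Hence $k\circ P_F$ is arbitrarily $C^1$-close to $k$ on $B_R$ for large $F$.

Take a smooth partition of unity $(\chi_l)_{l\ge0}$ on $[0,\infty)$, with $\operatorname{supp}\chi_l\subset(l-1,l+1)$ and $|\chi_l'|\le2$. Put
$$\beta(t,x)=\sum_l\chi_l(t)\,(k-\kappa)(P_{F_l}x).$$
Then $|\beta|\le\eta$ and $|\partial_t\beta|\le4\eta$, so $\beta$ is admissible. For large $F_l$ we have $\kappa\circ P_{F_l}=\kappa$ on $B_{l+1}$, and therefore
$$\Psi_\beta-\Phi=\sum_l\chi_l(\Theta)\,(k\circ P_{F_l}-k).$$
At most two terms are active at any point. For large $F_l$, each has derivative of norm less than $\frac12\|\Phi'\|$ outside $O$. Thus $\operatorname{Crit}\Psi_\beta\subset O$.

Lemma 3.2 gives $\beta_1$, with $\|\beta_1\|_\infty\le2\eta$, such that $\operatorname{Crit}\Psi_{\beta_1}$ is a boundedly finite subset of $O$. Note that $\|\Psi_{\beta_1}-\Phi\|_\infty\le3\eta$. Theorem 3.1 with $\delta=8\eta$ then gives $\Psi\in\mathcal K^1$ with $\|\Psi-\Phi\|_\infty\le3843\eta$.

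Let $x\in\operatorname{Crit}\Psi$, say $x\in O_z$. Then $x$ is not $8\eta$-free for $\Psi_{\beta_1}$. By Lemma 2.1 (iv), $x$ has a bounded open neighbourhood $U$ such that either $\Phi\ge\Phi(z)+\eta$ on $\partial U$, or $\Phi\le\Phi(z)-\eta$ on $\partial U$. The ball $O_z$ misses $\partial U$, so $z\in U$ and $z$ is trapped. Hence all critical values of $\Psi$ lie within $3844\eta$ of $\Sigma$. This proves the first assertion.

The converse is the classical interleaving argument (compare [12]), carried out in a bounded set. The persistent values form a closed set, so let $z$ be a trapped critical point and $c=\Phi(z)$. There is a bounded open $U\ni z$ such that, for all small $a>0$, we have $|\Phi-c|>5a$ on $\partial U$. The set $U$ contains finitely many critical points. So for small $a$, the only critical value of $\Phi|_U$ in $[c-4a,c+4a]$ is $c$.

Write $\Phi^t=\{x\in U:\Phi(x)\le t\}$. The strip $\{x\in U:|\Phi(x)-c|\le4a\}$ is bounded and closed in $X$, so the usual deformation lemmas apply in it. By Morse theory [7, Chapter I], the inclusion
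$$(\Phi^{c+a},\Phi^{c-3a})\subset(\Phi^{c+3a},\Phi^{c-a})$$
induces an isomorphism in homology. This homology is the direct sum of the critical groups at level $c$. It is nonzero, because $\Phi''(z)$ is an invertible compact perturbation of the identity and so has finite Morse index.

If $\Psi\in\mathcal K^1$ and $\|\Psi-\Phi\|_\infty<a$, the inclusion factors through $(\Psi^{c+2a},\Psi^{c-2a})$. This pair therefore has nonzero homology. By the deformation lemma, $\Psi$ has a critical value in $[c-2a,c+2a]$. □

**Corollary 4.5.** *Let $X=H^1_0(\Omega)$, where $\Omega\subset\mathbb R^N$ is a bounded domain with first Dirichlet eigenvalue $\lambda_1$, and let $\Theta(u)=\frac12\int_\Omega|\nabla u|^2$.*

(i) *For $h\in L^2(\Omega)$, the functional $\Theta(u)-\int_\Omega(\frac\lambda2u^2+hu)$ is stably solvable if and only if $\lambda<\lambda_1$.*

(ii) *Let $q>2$, with $q<2N/(N-2)$ if $N\ge3$. Then $\Phi(u)=\Theta(u)-\frac1q\int_\Omega|u|^q$ is a uniform limit of functionals in $\mathcal K^1$ whose only critical point is $0$.*

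**Proof of Corollary 4.5.** (i) For $\lambda<\lambda_1$ the functional is coercive. Otherwise it is concave on each line parallel to the first eigenfunction. It is then nonincreasing along a half-line from each point, so $d=0$ by Lemmas 2.1 (i) and 2.2 (i).

(ii) If $u\ne0$ is critical, then $\Phi(tu)\le\Phi(u)$ for $t\ge1$. Since also $D(-\Phi)=0$, the point $u$ is not trapped.

Follow the first part of the preceding proof. Take the ball $O_0$ so small that on its closure $\chi_0(\Theta)=1$ and $\|u\|^2>\int_\Omega|P_Fu|^q$ for all $u\neq0$ and all $F$. Then $0$ is the only critical point of $\Phi$, and of $\Psi_\beta$, in $\overline{O_0}$. Choose the other balls disjoint from $O_0$, and apply Lemma 3.2 to their union only.

The resulting $\Psi$ has no critical point in these other balls, because their centres are not trapped. Hence $\operatorname{Crit}\Psi\subset\{0\}$. As $d(\Phi)>0$, equality holds for small $\eta$. □

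In (i), stability fails even for nonresonant $\lambda>\lambda_1$, where the equation has a unique solution, of Leray–Schauder index $\pm1$.

We finish with the question on stable minima raised in [1, Section 5]. Its answer needs neither Section 3 nor reflexivity.

**Theorem 4.6.** *Let $\tau$ be the norm topology or the weak topology of a Banach space $Y$. Let $\Phi:Y\to\mathbb R\cup\{+\infty\}$ be $\tau$-lower semicontinuous, with finite infimum $m$, and put*
$$m_\infty=\sup\{t:\{\Phi\le t\}\text{ is }\tau\text{-compact}\}.$$
*Consider the $\tau$-lower semicontinuous $\Psi$ with $\Phi-\varepsilon\le\Psi\le\Phi+\varepsilon$. If $2\varepsilon<m_\infty-m$, all of them attain their infimum. If $2\varepsilon>m_\infty-m$, one of them does not.*

*Hence $\Phi$ has a stable minimum in this class if and only if $\{\Phi\le t\}$ is $\tau$-compact for some $t>m$.*

**Proof of Theorem 4.6.** If $m+2\varepsilon<t<m_\infty$, then $\{\Psi\le t-\varepsilon\}$ is a nonempty $\tau$-closed subset of the $\tau$-compact set $\{\Phi\le t\}$. So $\Psi$ attains its infimum.

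Now let $m_\infty<t<m+2\varepsilon$. The set $\{\Phi\le t\}$ contains a sequence of distinct points $x_n$ with no $\tau$-cluster point. For the weak topology this is Eberlein's theorem. Take a strictly decreasing sequence $c_n\in(t-\varepsilon,m+\varepsilon)$. Put $\Psi(x_n)=c_n$, and $\Psi=\Phi+\varepsilon$ elsewhere.

Then $\Phi-\varepsilon\le\Psi\le\Phi+\varepsilon$, and each set $\{\Psi\le s\}=\{\Phi\le s-\varepsilon\}\cup\{x_n:c_n\le s\}$ is $\tau$-closed. The infimum of $\Psi$ is $\lim c_n$, and it is not attained. □

## 5. Concluding remarks

For convex perturbations, [1] shows that stable existence means coercivity modulo a subspace. In the class $\mathcal K$ it means the presence of a bounded well or, in finite dimension, of a bounded peak. Formula (1) gives the exact tolerance. A convex $\Phi\in\mathcal K$ has $d(\Phi)=\infty$ if it is coercive and $d(\Phi)=0$ otherwise. The stability of the semicoercive, noncoercive members of $\mathcal K$ therefore depends entirely on the convexity of the perturbations.

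Our perturbations are weakly sequentially continuous, but they are not integral functionals. We do not know which minimax solutions of example (ii) persist when only the potential $G(x,u)$ is perturbed uniformly.

The proof of (1) uses the convex principal part $\Theta$, through the manifolds $M_F$. We leave open whether a similar formula holds for all weakly lower semicontinuous $C^1$ functionals, and how to describe the persistent values when critical points are degenerate.
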